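# Exact Generalization Guarantees for Sampled Wasserstein Distributionally Robust Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training objective of a regularized Wasserstein distributionally robust model is known to bound a smoothed true risk, with no error term, at a radius of order $1/\sqrt n$. This objective contains one Gaussian integral per data point. Implementations replace each integral by $m$ random draws, which biases the objective downwards and puts the guarantee in doubt. We show that two draws are enough to keep it. Under an isoperimetric condition on the data, this holds for discontinuous losses, and for the unsmoothed risk when the density is regular. In dimension $d$, sampling multiplies the effective radius by a factor of order $\sqrt{1-m^{-2/d}}$, and we prove matching lower bounds. Sampling can even improve the guarantee: on a simple example, two draws overestimate the risk by $O(n^{-1/2})$, while the model with exact integrals overestimates it by at least $cn^{-1/3}$ whenever it is valid.

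## 1 Introduction

### 1.1 Generalization and sampled robust models

Let $\xi_1,\dots,\xi_n$ be independent samples from a distribution $P$ on $\mathbb R^d$, and let $\mathcal F$ be a class of losses. Wasserstein distributionally robust optimization (WDRO) scores $f\in\mathcal F$ by its worst expectation $\widehat R(f)$ over a Wasserstein ball of radius $\rho$ around the empirical distribution. For $\rho$ large enough, this score is an *exact* bound: with high probability,

$$\forall f\in\mathcal F,\qquad \widehat R(f)\ \ge\ \mathbb E_P[f]. \tag{1}$$

Mohajerin Esfahani and Kuhn (2018) obtained (1) for $\rho\asymp n^{-1/d}$. Azizian, Iutzeler and Malick (2023) showed that $\rho\asymp n^{-1/2}$ suffices for smooth losses. They also treated the entropic regularization of WDRO, with a Gaussian reference of width $\sigma$ and a regularization strength $\varepsilon$, both proportional to $\rho$. In that case the right-hand side of (1) is smoothed by the Gaussian.

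The regularized objective involves the logarithm of a $d$-dimensional integral at each data point. In practice this integral is replaced by an average over $m$ draws (Wang et al., 2021; Vincent et al., 2024). By Jensen's inequality the resulting bias is negative, which is the harmful direction for (1). Treating it as a numerical error does not help, because the usual error bounds grow exponentially in $1/\varepsilon$, and here $1/\varepsilon\asymp\sqrt n$. We therefore ask:

*How many draws per data point does an exact guarantee need, and at what radius?*

### 1.2 Contributions and related works

We show that two draws suffice and one does not. The trade-off between draws and radius is governed by

$$\kappa=\sqrt{1-m^{-2/d}}\ \asymp\ \min\Big(1,\sqrt{\tfrac{\log m}{d}}\Big).$$

For bounded measurable losses whose level sets have VC dimension $V$, the sampled objective is exact from a radius of order $\kappa^{-1}\sqrt{V/n}$, and it covers distribution shifts. This radius is optimal in the worst case among all translation-equivariant sampling schemes. For weakly convex losses we need no isoperimetry, and we identify $\kappa\rho$, with asymptotic constant one, as the size of the shifts covered. For large $m$, no algorithm with as many oracle calls covers more. Finally, we show that the sampled objective can be polynomially tighter than the objective it is meant to approximate.

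The closest guarantees are those of Azizian et al. (2023) and Le and Malick (2025). The latter allow continuous nonsmooth losses and general costs. They need a transport budget of order $n^{-1/2}$, which is a radius $n^{-1/4}$ for the quadratic cost, and their regularized bound has an entropic correction term. The bounds of Gao (2023) and Birrell and Shen (2026) have additive remainders. All of these concern objectives whose inner supremum or integral is computed exactly. Sampled objectives have been analyzed as approximations, with a growing number of draws (Wang et al., 2021; Le, 2025).

Several of our ingredients come from elsewhere. Training on the worst of $m$ Gaussian perturbations is the MaxUp method of Gong et al. (2021), who related it to gradient regularization by a Taylor expansion. We use a Lipschitz property of Gaussian smoothing that goes back to Bakry and Ledoux (1996) and underlies randomized smoothing (Salman et al., 2019). For $m=2$, our key inequality is a conductance bound of the kind used for geometric random walks (Lovász and Simonovits, 1993). Our oracle lower bound adapts the spherical cap argument of Brieden et al. (2001).

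Section 2 gives the setting, Section 3 the results and the idea of the proofs, and Section 4 some examples. The appendices contain the complete proofs.

## 2 Setup and assumptions

We write $|\cdot|$ for the Euclidean norm, and $\varphi,\Phi$ for the standard normal density and distribution function. The letters $c,C$ denote positive universal constants. Suprema over $\mathcal F$ are assumed measurable.

### 2.1 Robust risk functions

The sample space is $\mathbb R^d$ and the transport cost is $|\xi-\zeta|^2$. Let $K_x=\mathcal N(x,\sigma^2I)$, and let $Q_\sigma=Q*\mathcal N(0,\sigma^2I)$ for any distribution $Q$. The regularized empirical robust risk is

$$\widehat R^{\rm reg}(f)=\sup\Big\{\frac1n\sum_{i}\big(\mathbb E_{\pi_i}[f]-\varepsilon\,\mathrm{KL}(\pi_i|K_{\xi_i})\big)\ :\ \frac1n\sum_i\mathbb E_{\zeta\sim\pi_i}|\zeta-\xi_i|^2\le\rho^2\Big\},$$

where the $\pi_i$ are probability distributions. Dropping the penalty gives the standard robust risk $\widehat R^{\rm std}(f)$.

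We write $W_2$ for the quadratic Wasserstein distance. The notation $W_\infty(P,Q)\le r$ means that some coupling of $P$ and $Q$ moves every point by at most $r$.

### 2.2 Sampled versions

Draw $\zeta_{ij}=\xi_i+\sigma Z_{ij}$ for $j\le m$, with independent standard Gaussian vectors $Z_{ij}$. The same draws serve for all losses. Replacing the integrals by averages in the dual of $\widehat R^{\rm reg}$ gives the *sampled robust risk*

$$\widehat R^{(m)}(f)=\inf_{\lambda\ge0}\ \lambda\rho^2+\frac1n\sum_{i=1}^n\varepsilon\log\Big(\frac1m\sum_{j=1}^m e^{(f(\zeta_{ij})-\lambda|\zeta_{ij}-\xi_i|^2)/\varepsilon}\Big).$$

For $\varepsilon=0$ the inner expression is a maximum over $j$. By the minimax theorem,

$$\widehat R^{(m)}(f)=\max\Big\{\frac1n\sum_{i,j}w_{ij}\big(f(\zeta_{ij})-\varepsilon\log(mw_{ij})\big)\ :\ \frac1n\sum_{i,j}w_{ij}|\zeta_{ij}-\xi_i|^2\le\rho^2\Big\}, \tag{2}$$

where each $w_i$ is a probability vector and $\max\emptyset=-\infty$. In particular $\widehat R^{(m)}\le\widehat R^{\rm std}$.

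### 2.3 Assumptions

We use two separate sets of assumptions. The first asks for no regularity of the losses, and asks instead that $P$ have no bottleneck. Let $B^r$ be the open $r$-neighborhood of a set $B$.

**Assumption 1 (On the distribution).** There is $\psi>0$ such that, for all Borel $B$ and all $r>0$,
$$P(B)\big(1-P(B^r)\big)\le e^{-\psi r}\,P(B^r)\big(1-P(B)\big).$$

This is an integrated isoperimetric inequality, and it holds with $\psi$ equal to the Cheeger constant of $P$ (Bobkov and Houdré, 1997). One can take $\psi=\sqrt{2/\pi}$ for a standard Gaussian, and $\psi=c/\sqrt{\log(2d)}$ for an isotropic log-concave law (Klartag, 2023). The image of $P$ under an $\ell$-Lipschitz map satisfies it with $\psi/\ell$, so singular distributions are allowed.

**Assumption 2 (On the function class).** The losses are Borel functions with values in $[0,1]$. The sets $\{f>t\}$, for $f\in\mathcal F$ and $t\in\mathbb R$, form a class of VC dimension at most $V$, where $V\ge1$.

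We measure how far the losses are from being constant by
$$\gamma_r=\inf\Big\{\tfrac12\,\mathbb E|f(\zeta)-f(\zeta')|\ :\ f\in\mathcal F,\ \ W_\infty(P,Q)\le r,\ \ \zeta,\zeta'\sim Q_\sigma\text{ independent}\Big\}.$$

The second set of assumptions is close to that of Azizian et al. (2023), with smoothness relaxed to weak convexity.

**Assumption 3 (Weakly convex losses).**

1. $P$ is supported in the centered ball of radius $D$.
2. There is $L\ge0$ such that $f+\frac L2|\cdot|^2$ is convex for every $f\in\mathcal F$.
3. The quantity $g=\inf_{f}\mathbb E_P|\nabla f|$ is positive, where $|\nabla f(x)|$ is the largest norm of a subgradient at $x$.
4. In the norm $\|f\|=\sup_x|f(x)|/(1+|x|)$, the class is bounded by $B_{\mathcal F}$ and its Dudley integral $\mathcal I=\int_0^\infty\sqrt{\log N(t,\mathcal F,\|\cdot\|)}\,dt$ is finite, where $N$ is the covering number.

## 3 Main results and discussions

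Section 3.1 treats measurable losses and Section 3.2 weakly convex ones. Section 3.3 compares sampling with exact integration, and Section 3.4 outlines the proofs.

### 3.1 Exact guarantees for measurable losses

In this subsection $m\ge2$, and we set
$$\sigma=\frac{\rho}{1+\sqrt d+\sqrt{2\log m}},\qquad h=\min(1,\psi\kappa\rho). \tag{3}$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. Suppose that*
$$h\gamma_0\ \ge\ C\Big(\sqrt{\frac{V+\log(1/\delta)}n}+\frac{V\log(nm)}n+\varepsilon\log m\Big). \tag{4}$$
*Then, with probability at least $1-\delta-e^{-n/2}$,*
$$\forall f\in\mathcal F,\qquad \widehat R^{(m)}(f)\ge\mathbb E_{P_\sigma}[f].$$
*Suppose in addition that $P$ has a density whose Laplacian has $L^1$ norm $\Lambda$, with $\Lambda\sigma^2\le ch\gamma_0$. Then, on the same event,*
$$\forall f\in\mathcal F,\qquad \widehat R^{(m)}(f)\ge\mathbb E_{P}[f].$$

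Take $\varepsilon$ to be a small multiple of $\rho$, as in Azizian et al. (2023). For large $n$, condition (4) then reads
$$\rho\ \gtrsim\ \frac1{\psi\gamma_0\kappa}\sqrt{\frac{V+\log(1/\delta)}n}.$$
The condition on $\Lambda$ is an upper bound on $\rho$ that does not depend on $n$. With two draws, the noise level needed is $\sigma\asymp\sqrt{V/n}/(\psi\gamma_0)$, in which the dimension does not appear.

The sampled objective also covers shifts, in the same smoothed sense.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$ and $r\ge0$. Suppose that*
$$h\gamma_r\ge C\Big(\sqrt{\frac{V\log m+\log(1/\delta)}n}+\varepsilon\log m\Big)\qquad\text{and}\qquad r\le c\,\kappa\rho\,\sqrt{\frac{\log m}{\log\big(m/(h\gamma_r)\big)}}.$$
*Then, with probability at least $1-\delta-e^{-n/2}$,*
$$\forall f\in\mathcal F,\qquad \widehat R^{(m)}(f)\ge\mathbb E_{Q_\sigma}[f]\quad\text{for all $Q$ with }W_\infty(P,Q)\le r.$$

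At a fixed radius, two draws thus cover shifts whose size does not vanish with $n$. Since $h\gamma_r\gtrsim n^{-1/2}$, the bound on $r$ is of order $\kappa\rho$ as soon as $m$ is a positive power of $n$. Both theorems also hold for $\widehat R^{\rm reg}$ with the same parameters (Remark C.2).

**Remark 3.3 (Role of $\gamma_0$).** Some non-degeneracy is unavoidable when $\varepsilon>0$. For $f$ with values in $[0,1]$, Hoeffding's lemma gives
$$\widehat R^{\rm reg}(tf)\le \frac tn\sum_i\mathbb E_{K_{\xi_i}}[f]+\frac{t^2}{8\varepsilon},$$
and similarly for $\widehat R^{(m)}$. If the class contains $tf$ for all small $t>0$, exactness therefore fails whenever the empirical average falls below $\mathbb E_{P_\sigma}[f]$. Such classes must also be excluded from the regularized guarantee of Azizian et al. (2023), which is stated without a condition of this kind.

The factor $1/\kappa$ cannot be improved by a better reference measure, by antithetic draws, or by quasi-Monte Carlo points.

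**Theorem 3.4.** *Let $C\le d\le n$, $m\ge2$, $P=\mathcal N(0,I_d)$ and $\mathcal F=\{f_v=\Phi(\langle v,\cdot\rangle):|v|=1\}$. Define $\widehat R^{(m)}$ by (2) with $\zeta_{ij}=\xi_i+u_{ij}$. Here the $u_{ij}$ are arbitrary measurable functions of the centered sample $(\xi_k-\bar\xi)_{k\le n}$ and of independent randomness. If $\widehat R^{(m)}$ satisfies (1) with probability at least $3/4$, then*
$$\rho\ \ge\ \frac c\kappa\sqrt{\frac dn}.$$

In this example $V=d+1$, $\gamma_0\ge1/6$, and $\mathbb E_{P_\sigma}[f_v]=\mathbb E_P[f_v]=1/2$. Theorems 3.1 and 3.4 therefore match up to constants when $n\ge Cd\log^2(nm)$.

The example also shows that one Gaussian draw is never enough. For $m=1$ the sampled risk is at most a plain average. Since $f_v+f_{-v}=1$, the bound (1) then fails almost surely, at every radius. The same failure occurs if $m<d$ draws are shared by all data points, as one sees by taking $v$ orthogonal to them.

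### 3.2 Weakly convex losses

Under Assumption 3 we can cover unsmoothed shifts and identify the constant.

**Theorem 3.5.** *For $m\ge2$ there is a number $\kappa_0=\kappa_0(m,d)$ with $\kappa_0\ge c\kappa$, and $\kappa_0\ge(1-o(1))\kappa$ as $\min(m,d)\to\infty$, such that the following holds. Let Assumption 3 hold, take $\sigma=\rho/(1+\sqrt d)$ and $\delta\in(0,1)$, and set*
$$e_n=C(1+D+\rho)\,\frac{\mathcal I+B_{\mathcal F}\sqrt{\log(2/\delta)}}{\sqrt n},\qquad r=\kappa_0\rho-\frac{e_n+\varepsilon\log m+L\rho^2/2}{g}.$$
*If $r\ge0$, then with probability at least $1-\delta-e^{-n/8}$,*
$$\forall f\in\mathcal F,\qquad \sup_{W_\infty(P,Q)\le r}\mathbb E_Q[f]\ \le\ \widehat R^{(m)}(f)\ \le\ \widehat R^{\rm std}(f). \tag{5}$$
*If the losses are $G$-Lipschitz, the first inequality also covers every $Q$ with $W_2(P,Q)\le rg/G$.*

For convex losses there is no upper limit on $\rho$. Using gradients or adaptive queries cannot improve (5) in general.

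**Theorem 3.6.** *Let $d\ge2$ and $\tau=\sqrt{1-(2nm)^{-2/(d-1)}}$. There are a distribution $P$ and a class of convex $1$-Lipschitz losses satisfying Assumption 3 with the following property. Consider a randomized algorithm that queries the value and the subdifferential of $f$ at $nm$ adaptively chosen points, and outputs a number $\mathcal C(f)$. If, for each $f\in\mathcal F$,*
$$\sup_{W_\infty(P,Q)\le r}\mathbb E_Q[f]\le\mathcal C(f)\le\widehat R^{\rm std}(f)\quad\text{with probability at least }3/4,$$
*then $r\le\tau\rho$.*

We have $\tau\asymp\kappa$ when $m$ is at least a positive power of $n$. Moreover $\tau/\kappa\to1$ when $m,d\to\infty$ with $\log n=o(\log m)$. In that regime, blind Gaussian sampling attains the optimal leading term, constant included.

### 3.3 Comparison with exact integrals

One might expect $\widehat R^{(m)}$ to be a degraded version of $\widehat R^{\rm reg}$. As a bound on the true risk, it can be much better. Consider one smooth loss and one 0–1 loss.

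**Theorem 3.7.** *Let $d=1$, $P=\mathcal N(0,1)$, $f_1=\Phi$ and $f_2=\mathbf 1_{[1,\infty)}$, and let $n$ be large enough.*

1. *There are $\rho,\sigma,\varepsilon$ of order $n^{-1/2}$ such that, with probability at least $3/4$,*
$$0\le\widehat R^{(2)}(f_k)-\mathbb E_P[f_k]\le Cn^{-1/2}\qquad\text{for }k=1,2.$$
2. *Let $\widehat R$ be $\widehat R^{\rm std}$ with any deterministic radius, or $\widehat R^{\rm reg}$ with any deterministic parameters such that $\sigma\le\rho$. If $\widehat R(f_1)\ge\mathbb E_P[f_1]$ with probability at least $3/4$, then with probability at least $3/4$,*
$$\widehat R(f_2)\ge\mathbb E_P[f_2]+cn^{-1/3}.$$

The restriction $\sigma\le\rho$ only rules out models that give the zero loss a negative value. The gap arises because an exact adversary concentrates its budget on the points near the jump of $f_2$. A sampled adversary cannot do this, since all its available moves have length of order $\sigma$.

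### 3.4 Idea of the proofs

**A primal lower bound.** Earlier proofs bound the dual multiplier $\lambda$ from below. We work with the primal form (2) instead. Under (3) the budget allows any choice of one draw per data point, so
$$\widehat R^{(m)}(f)\ \ge\ \frac1n\sum_i\max_jf(\zeta_{ij})-\varepsilon\log m. \tag{6}$$
It remains to show that taking the maximum gains more than the statistical error.

**Sketch of proof.** Let $A$ be a level set of $f$. However irregular $A$ is, the function $u(x)=\Phi^{-1}(K_x(A))$ is $1/\sigma$-Lipschitz. The probability that one of the $m$ draws lands in $A$ equals $\Pr(u(\xi)+M_m\ge0)$, where $M_m$ is the maximum of $m$ standard normal variables. This reduces the problem to one dimension, where isoperimetry and a correlation inequality give
$$\Pr(\exists j:\zeta_j\in A)\ \ge\ P_\sigma(A)+c\,h\,P_\sigma(A)\big(1-P_\sigma(A)\big).$$
Integrating over the levels yields a gain of $ch\gamma_0$. This gain is linear in $\sigma$, whereas the smoothing bias is quadratic.

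For weakly convex losses, Jensen's inequality replaces isoperimetry. The constant $\kappa$ appears as the best cosine that $m$ random directions achieve with a fixed one.

## 4 Examples: parametric models

**Example 4.1 (Linear classification).** Let $\xi=yx\sim\mathcal N(\mu,I)$ and $f_\theta(\xi)=\mathbf 1\{\langle\theta,\xi\rangle\le0\}$ for $\theta\ne0$. Then we can take $V=d$ and $\psi=\sqrt{2/\pi}$, and we have $\Lambda\le\sqrt{2d}$ and $\gamma_r\ge\frac12\Phi(-|\mu|-r)$. For large $n$, two draws with $\sigma$ of order $\sqrt{d/n}$ bound the test error of every linear classifier. The constant depends only on $|\mu|$ and $\delta$.

**Example 4.2 (ReLU networks).** Let $\xi=(x,y)$ with $y=\pm1$, and perturb only $x$. Suppose that both class-conditional laws satisfy Assumption 1. Applying Proposition B.1 within each class gives Theorem 3.1, with $\zeta,\zeta'$ sharing the same label in the definition of $\gamma_0$.

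Let $N_\theta$ be a ReLU network with $W$ parameters and depth $H$, and let the loss be a monotone $[0,1]$-valued function of $yN_\theta(x)$. Then $V=O(WH\log W)$ (Bartlett et al., 2019). No bound on the weights is needed.

**Example 4.3 (Logistic regression).** Let $f_\theta(\xi)=\log(1+e^{\langle\theta,\xi\rangle})$, with $\theta$ in a compact set that avoids the origin, and let $P$ have bounded support. Assumption 3 holds with $L=0$ and $\mathcal I=O(\sqrt d)$. With $\varepsilon$ a small multiple of $\rho$ and $n$ large, Theorem 3.5 applies to every radius above a threshold of order $n^{-1/2}$.

## 5 Conclusion and perspectives

Exact generalization does not require an accurate evaluation of the robust objective. Two draws per data point preserve it, and further draws buy robustness at the rate $\sqrt{1-m^{-2/d}}$.

We have not shown that the extra logarithms in Theorem 3.2 are necessary. We also leave open whether adaptive queries can remove the factor $1/\kappa$ from Theorem 3.1, since Theorem 3.6 rules this out only for the coverage of shifts.

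# Appendices

Appendix A collects Gaussian estimates. Appendix B bounds the gain from sampling, and Appendix C transfers it to the data to prove Theorems 3.1 and 3.2. Appendix D proves Theorem 3.5, Appendix E the two lower bounds, and Appendix F Theorem 3.7.

## A Preliminaries

**Lemma A.1 (Transport budget).**

(a) *With probability at least $1-e^{-n/2}$, we have $\frac1n\sum_i\max_j|Z_{ij}|^2\le(1+\sqrt d+\sqrt{2\log m})^2$.*

(b) *With probability at least $1-e^{-n/8}$, we have $\frac1n\sum_i\max(d,|Z_{i1}|^2)\le(1+\sqrt d)^2$.*

*Both inequalities also hold in expectation.*

*Proof.* By Boucheron et al. (2013, Example 2.7),
$$\mathbb E\max_j|Z_{1j}|^2\le d+2\sqrt{d\log m}+2\log m\le(\sqrt d+\sqrt{2\log m})^2.$$
Also, $\mathbb E\max(d,|Z|^2)=d+\frac12\mathbb E\big||Z|^2-d\big|\le(\sqrt d+\frac12)^2$. The square roots of the two averages are $n^{-1/2}$-Lipschitz functions of the $Z_{ij}$, so Gaussian concentration gives the claims. ∎

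**Lemma A.2 (Spherical caps).** *Let $v$ be uniform on the unit sphere of $\mathbb R^d$, and let $\tau\in[0,1)$. Then*
$$\frac{c\,(1-\tau^2)^{d/2}}{\sqrt{1+d\tau^2}}\le\Pr(v_1\ge\tau)\le\frac12(1-\tau^2)^{(d-1)/2}.$$

*Proof.* The case $d=1$ is immediate. For $d\ge2$, the density of $v_1$ is $c_d(1-s^2)^{(d-3)/2}$ with $c_d\ge c\sqrt d$.

For the upper bound, substitute $1-s^2=(1-\tau^2)(1-y^2)$ and use $ds\le\sqrt{1-\tau^2}\,dy$.

For the lower bound, define $\tau'$ by $1-\tau'^2=(1-\tau^2)(1-1/d)$, so that $d\tau'^2\le1+d\tau^2$. The probability is at least
$$\frac{c_d}{\tau'}\int_\tau^{\tau'}s(1-s^2)^{\frac{d-3}2}ds=\frac{c_d\,(1-\tau^2)^{\frac{d-1}2}}{\tau'(d-1)}\Big(1-(1-1/d)^{\frac{d-1}2}\Big),$$
and the last factor is at least $1-e^{-1/4}$. ∎

**Lemma A.3 (Maxima dominate shifts).** *Let $m\ge2$, $\eta\in(0,1)$ and $0\le\mu\le c\log m/\sqrt{\log(m/\eta)}$. Then $\Phi(z)^{\sqrt m}\le\Phi(z-\mu)+\eta$ for all $z\in\mathbb R$.*

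*Proof.* If $z-\mu\ge\sqrt{2\log(1/\eta)}$, the right-hand side is at least $1$. Assume the contrary, and put $H=-\log\Phi$.

We claim that $-H'(y)/H(y)\le2(1+y_+)$ for all $y$. Recall the Mills bound $\varphi(y)\le(1+y)\Phi(-y)$ for $y\ge0$. For $y\ge0$, the claim follows from it together with $H\ge1-\Phi$ and $\Phi\ge1/2$. For $y\le0$, the ratio is at most $(1+|y|)/(\log2+y^2/2)\le2$.

Integrating over $[z-\mu,z]$ gives, for $c$ small enough,
$$\log\frac{H(z-\mu)}{H(z)}\le2\mu\big(1+\mu+\sqrt{2\log(1/\eta)}\big)\le\tfrac12\log m.$$
This says that $\Phi(z)^{\sqrt m}\le\Phi(z-\mu)$. ∎

## B The gain from sampling

Throughout this appendix, $\sigma$ and $h$ are given by (3), so that $\sigma\sqrt{\log m}\asymp\kappa\rho$. For a Borel set $A$ and a real number $k>0$, define
$$p_k(A)=\mathbb E_{\xi\sim P}\big[1-(1-K_\xi(A))^k\big].$$
Thus $p_1(A)=P_\sigma(A)$, and $p_m(A)$ is the probability that one of the $m$ draws lands in $A$.

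**Proposition B.1.** *There is a universal $c_0\in(0,1]$ such that, under Assumption 1, for every Borel set $A$ and for $k\in\{1,\sqrt m\}$,*
$$p_m(A)\ge p_k(A)+c_0h\,p_k(A)\big(1-p_k(A)\big).$$

*Proof.* The claim is trivial if $A$ or its complement is Lebesgue-null. Otherwise $u(x)=\Phi^{-1}(K_x(A))$ is finite everywhere.

*Step 1: Reduction to one dimension.* By the Neyman–Pearson lemma, among sets of given $K_x$-measure, a half-space maximizes the $K_{x'}$-measure. Hence
$$u(x')\le u(x)+|x-x'|/\sigma. \tag{7}$$
Let $F(z)=P(u\ge-z)$, a nondecreasing function. For $l>0$, let $M_l$ have distribution function $\Phi^l$. Since $1-(1-K_x(A))^l=\Pr(M_l\ge-u(x))$, we have $p_l(A)=\mathbb EF(M_l)$.

*Step 2: Isoperimetry.* Let $z<z'$. By (7), the $\sigma(z'-z)$-neighborhood of $\{u\ge-z\}$ lies in $\{u\ge-z'\}$. Assumption 1 then gives
$$F(z)(1-F(z'))\le e^{-\psi\sigma(z'-z)}F(z')(1-F(z)).$$
Since $F(z')-F(z)=F(z')(1-F(z))-F(z)(1-F(z'))$, we obtain
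$$F(z')-F(z)\ge\big(1-e^{-\psi\sigma(z'-z)}\big)F(z')\big(1-F(z)\big). \tag{8}$$

*Step 3: Correlation.* Let $Y$ and $Y'$ be independent, with the laws of $M_k$ and $M_{m-k}$. Then $\max(Y,Y')$ has the law of $M_m$, and (8) yields
$$p_m-p_k\ge\mathbb E\Big[\big(1-e^{-\psi\sigma(Y'-Y)_+}\big)\,F(Y')\,\big(1-F(Y)\big)\Big].$$
The three factors are nonnegative and nondecreasing in the independent variables $Y'$ and $-Y$. By Harris' inequality (Boucheron et al., 2013, Theorem 2.15), the expectation of their product is at least the product of their expectations:
$$p_m-p_k\ge\mathbb E\big[1-e^{-\psi\sigma(Y'-Y)_+}\big]\,p_{m-k}\,(1-p_k). \tag{9}$$

*Step 4: Constants.* The map $l\mapsto p_l$ is nonnegative, nondecreasing and concave. Hence $p_{m-k}\ge\min(1,\frac{m-k}k)\,p_k\ge(\sqrt2-1)p_k$.

As $m\to\infty$, the ratio $(Y'-Y)/\sqrt{\log m}$ converges in probability to $\sqrt2$ if $k=1$, and to $\sqrt2-1$ if $k=\sqrt m$. So $\Pr(Y'-Y\ge\frac14\sqrt{\log m})$ tends to $1$. It is also positive for each $m$, hence bounded below uniformly in $m\ge2$. The first factor in (9) is therefore at least $c\min(1,\psi\sigma\sqrt{\log m})$, which is of order $h$. ∎

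**Lemma B.2.** *Let $\eta\in(0,1)$ and $W_\infty(P,Q)\le r\le c\,\sigma\log m/\sqrt{\log(m/\eta)}$. Then $Q_\sigma(A)\le p_{\sqrt m}(A)+\eta$ for every Borel set $A$.*

*Proof.* We may again assume that $u$ is finite. If $|x'-x|\le r$, then (7) and Lemma A.3 with $z=-u(x)$ give
$$K_{x'}(A)\le\Phi\big(u(x)+r/\sigma\big)\le1-(1-K_x(A))^{\sqrt m}+\eta.$$
Integrate this along a coupling of $P$ and $Q$ that moves points by at most $r$. ∎

## C From empirical to true risk

Let $\mathcal A$ be the class of level sets in Assumption 2. For an integer $k\le m$, let
$$\widehat p_k(A)=\frac1n\sum_i\mathbf 1\{\exists j\le k:\zeta_{ij}\in A\}.$$

**Lemma C.1.** *Each of the following bounds holds with probability at least $1-\delta$:*
$$\sup_{A\in\mathcal A}\Big[\frac{p_1(A)+p_m(A)}2-\widehat p_m(A)\Big]\le C\Big(\sqrt{\frac{V+\log(1/\delta)}n}+\frac{V\log(nm)}n\Big), \tag{10}$$
$$\sup_{A\in\mathcal A}\big[p_m(A)-\widehat p_m(A)\big]\le C\sqrt{\frac{V\log m+\log(1/\delta)}n}. \tag{11}$$

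*Proof.* The blocks $b_i=(\zeta_{i1},\dots,\zeta_{im})$ are i.i.d., and changing one block changes either supremum by at most $1/n$. By McDiarmid's inequality it suffices to bound the expectations. We use the fact that a class of VC dimension $V'$ has expected uniform deviation at most $C\sqrt{V'/n}$ (Vershynin, 2018, Theorem 8.3.23).

For (11), suppose that the events $\{\exists j:\zeta_j\in A\}$ shatter $N\ge V$ blocks. Sauer's lemma gives $2^N\le(eNm/V)^V$, so $N\le CV\log m$.

For (10), let $E_A=\{\zeta_1\notin A,\ \exists j:\zeta_j\in A\}$. Write $\nu$ for the law of a block and $\widehat\nu$ for the empirical law of the blocks. The bracket in (10) equals
$$\big(p_1(A)-\widehat p_1(A)\big)+\big(\tfrac12\nu(E_A)-\widehat\nu(E_A)\big).$$
The first term contributes at most $C\sqrt{V/n}$. For the second, take an independent copy $\widehat\nu'$ and write $\frac12\widehat\nu'-\widehat\nu=\frac34(\widehat\nu'-\widehat\nu)-\frac14(\widehat\nu'+\widehat\nu)$. Symmetrizing with independent signs $s_i$ gives
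$$\mathbb E\sup_A\big[\tfrac12\nu(E_A)-\widehat\nu(E_A)\big]\le\frac2n\,\mathbb E\sup_A\sum_i\frac{3s_i-1}4\,\mathbf 1_{E_A}(b_i).$$
Given the blocks, the supremum runs over at most $(nm+1)^V$ patterns. Moreover $\mathbb Ee^{t(3s_i-1)/4}\le e^{9t^2/32-t/4}=1$ at $t=8/9$. The exponential moment method bounds the right-hand side by $\frac9{4n}V\log(nm+1)$. ∎

In the next two proofs we work on the event of Lemma A.1(a). There every choice of weights is feasible in (2), so (6) holds. By the layer-cake formula it reads
$$\widehat R^{(m)}(f)\ge\int_0^1\widehat p_m(\{f>t\})\,dt-\varepsilon\log m. \tag{12}$$
We also use the identity, for independent $\zeta,\zeta'\sim Q_\sigma$,
$$\int_0^1Q_\sigma(f>t)\big(1-Q_\sigma(f>t)\big)\,dt=\tfrac12\mathbb E|f(\zeta)-f(\zeta')|. \tag{13}$$

**Proof of Theorem 3.1.** Let $\beta_n$ be the right-hand side of (10). Combine (12), (10), Proposition B.1 with $k=1$, and (13). For all $f$,
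$$\widehat R^{(m)}(f)\ge\mathbb E_{P_\sigma}[f]+\tfrac12c_0h\gamma_0-\beta_n-\varepsilon\log m\ge\mathbb E_{P_\sigma}[f]+\tfrac14c_0h\gamma_0,$$
where the last step uses (4). This proves the first claim.

Let $q_t$ be the density of $P*\mathcal N(0,tI)$. It satisfies $\partial_tq_t=\frac12\Delta q_t$ and $\|\Delta q_t\|_1\le\Lambda$, so $\|q_{\sigma^2}-q_0\|_1\le\Lambda\sigma^2/2$. Since $|f-\frac12|\le\frac12$, we get $|\mathbb E_{P_\sigma}[f]-\mathbb E_P[f]|\le\Lambda\sigma^2/4$. The second claim follows when $\Lambda\sigma^2\le c_0h\gamma_0$. ∎

**Proof of Theorem 3.2.** Take $\eta=c_0h\gamma_r/4$. We have $\log(m/\eta)\le C\log(m/(h\gamma_r))$ and $\kappa\rho\le C\sigma\sqrt{\log m}$, so Lemma B.2 applies.

The function $\chi(x)=x+c_0hx(1-x)$ is nondecreasing and $2$-Lipschitz on $[0,1]$. Proposition B.1 with $k=\sqrt m$ therefore gives, for all $A$ and all admissible $Q$,
$$p_m(A)\ge\chi\big(p_{\sqrt m}(A)\big)\ge\chi\big(Q_\sigma(A)\big)-2\eta.$$
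Let $\beta_n'$ be the right-hand side of (11). By (12), (11) and (13),
$$\widehat R^{(m)}(f)\ge\mathbb E_{Q_\sigma}[f]+\tfrac12c_0h\gamma_r-\beta_n'-\varepsilon\log m\ge\mathbb E_{Q_\sigma}[f].\qquad∎$$

**Remark C.2 (Exact integrals).** Given $\xi_i$, let $\pi_i$ be the law of a draw with the largest loss among the $m$. Its density with respect to $K_{\xi_i}$ is at most $m$, and the $\pi_i$ meet the budget by Lemma A.1. So (12) holds for $\widehat R^{\rm reg}$, with $\widehat p_m$ replaced by its conditional expectation given the data. This replacement preserves the bounded differences in Lemma C.1, and by Jensen's inequality it does not increase the expected suprema. Both proofs then apply unchanged.

## D Weakly convex losses

Given standard Gaussian vectors $Z_1,\dots,Z_m$, call an index $j$ *admissible* if $j=1$ or $|Z_j|^2\le d$. For a unit vector $e$, define
$$a=\mathbb E\max_{j\text{ admissible}}\langle e,Z_j\rangle,\qquad\kappa_0=\frac a{1+\sqrt d}.$$
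By rotation invariance, these numbers do not depend on $e$.

**Lemma D.1.** *For all $m\ge2$ and $d\ge1$, $\kappa_0\ge c\kappa$. Moreover $\kappa_0\ge(1-o(1))\kappa$ as $\min(m,d)\to\infty$.*

*Proof.* Fix $\alpha\in(0,1)$ and let $\tau^2=1-m^{-2\alpha/d}$. Concavity gives $\tau^2\ge\alpha\kappa^2$ and $d\tau^2\le2\log m$. Let $E$ be the event that some $j\ge2$ satisfies
$$\alpha d\le|Z_j|^2\le d\qquad\text{and}\qquad\langle e,Z_j\rangle\ge\tau|Z_j|.$$
For a given $j$, these two conditions are independent. The probability of the first is positive for each $d$ and tends to $1/2$, so it is bounded below in terms of $\alpha$ only. By Lemma A.2,
$$\Pr(E)\ge1-\exp\Big(-\frac{c_\alpha(m-1)m^{-\alpha}}{\sqrt{1+2\log m}}\Big).$$
This is bounded below for $m\ge2$, and it tends to $1$ as $m\to\infty$, uniformly in $d$.

On $E$, the maximum defining $a$ is at least $\alpha\kappa\sqrt d$. Off $E$, it is at least $\langle e,Z_1\rangle$, which is centered and independent of $E$. Hence $a\ge\Pr(E)\,\alpha\kappa\sqrt d$. Take $\alpha=1/2$ for the first claim, and $\alpha$ arbitrarily close to $1$ for the second. ∎

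**Proof of Theorem 3.5.** Let $T_i(f)$ be the maximum of $f(\zeta_{ij})$ over the admissible indices of block $i$. On the event of Lemma A.1(b), every selection of admissible indices is feasible in (2). Therefore $\widehat R^{(m)}(f)\ge\frac1n\sum_iT_i(f)-\varepsilon\log m$.

*Step 1: Concentration.* We have $T_i(0)=0$ and
$$|T_i(f)-T_i(f')|\le\|f-f'\|\,\big(1+D+\sigma\max(\sqrt d,|Z_{i1}|)\big).$$
The centered process $\mathbb ET_1(f)-\frac1n\sum_iT_i(f)$, indexed by $\mathcal F\cup\{0\}$, thus has increments of sub-Gaussian norm at most $C(1+D+\rho)\|f-f'\|/\sqrt n$. By Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6), its supremum is at most $e_n$ with probability at least $1-\delta$.

*Step 2: Jensen's inequality.* Fix $x$. Consider the convex function $\tilde f(v)=f(x+v)+\frac L2|v|^2$, and let $S_t(x)=\max_{|e|\le1}\tilde f(te)$. At $t=\sigma a=\kappa_0\rho$, this maximum is attained at some unit vector $e$.

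Let $J$ be the admissible index that maximizes $\langle e,Z_j\rangle$. By symmetry $\mathbb EZ_J=ae$, and by Lemma A.1 $\sigma^2\mathbb E|Z_J|^2\le\rho^2$. Hence
$$\mathbb E[T_1(f)\mid\xi_1=x]\ \ge\ \mathbb E\tilde f(\sigma Z_J)-\tfrac L2\rho^2\ \ge\ S_{\kappa_0\rho}(x)-\tfrac L2\rho^2.$$

*Step 3: Trading the errors for radius.* The function $t\mapsto S_t(x)$ is convex. It equals $f(x)$ at $0$ and is at least $f(x)+t|\nabla f(x)|$. Its slope is therefore at least $|\nabla f(x)|$ on $[0,\infty)$. By the definition of $r$,
$$\widehat R^{(m)}(f)\ge\mathbb E_P[S_{\kappa_0\rho}]-g\,(\kappa_0\rho-r)\ge\mathbb E_P[S_r].$$
Since $S_r(x)\ge\max_{|v|\le r}f(x+v)$, this proves the first inequality of (5). The second follows from (2).

Finally, $\mathbb E_P[S_r]\ge\mathbb E_P[f]+gr$, while $\mathbb E_Q[f]\le\mathbb E_P[f]+GW_2(P,Q)$ for $G$-Lipschitz $f$. This proves the last claim. ∎

## E Lower bounds

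**Proof of Theorem 3.4.** The mean $\bar\xi$ is independent of the centered sample. So $v=-\bar\xi/|\bar\xi|$ is uniform on the sphere and independent of the $u_{ij}$. Let
$$\omega_i=\max_j\frac{\langle v,u_{ij}\rangle_+^2}{|u_{ij}|^2},\qquad\text{with }0/0=0.$$
The function $\Phi$ is increasing and $1$-Lipschitz, and the entropy penalty is nonnegative. The Cauchy–Schwarz inequality in (2) thus gives
$$\widehat R^{(m)}(f_v)\le\frac1n\sum_if_v(\xi_i)+\rho\Big(\frac1n\sum_i\omega_i\Big)^{1/2}. \tag{14}$$

By Lemma A.2, $\Pr(\omega_i>s)\le me^{-s(d-1)/2}$. Hence $\mathbb E\omega_i\le\min\big(1,\frac{2(1+\log m)}{d-1}\big)\le C\kappa^2$. By Markov's inequality, the last term of (14) is at most $C\kappa\rho$ with probability at least $3/4$.

Given $\bar\xi$, the vector $(\langle v,\xi_i\rangle)_i$ has the law of $(G_i-\bar G-|\bar\xi|)_i$, where the $G_i$ are i.i.d. standard normal. The first term of (14) therefore has conditional mean $\Phi\big(-|\bar\xi|/\sqrt{2-1/n}\big)$. Its conditional variance is at most $1/n$, by the Gaussian Poincaré inequality.

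For $d$ large, $|\bar\xi|^2\ge d/(2n)$ with probability at least $7/8$. In that case, since $d\le n$, the conditional mean is at most $\frac12-\frac16\sqrt{d/n}$. By Chebyshev's inequality, for $d$ large, the first term is at most $\frac12-\frac1{12}\sqrt{d/n}$ with probability at least $3/4$.

These two events and the event (1) each have probability at least $3/4$, so they intersect. On the intersection, (14) gives $\frac1{12}\sqrt{d/n}\le C\kappa\rho$. ∎

**Proof of Theorem 3.6.** Let $P$ be the Dirac mass at the origin. Let $\mathcal F$ consist of $f_0(x)=\tau|x|$ and the functions
$$f_{v,\eta}(x)=\max\big(\tau|x|,\ \langle v,x\rangle-\eta\big),\qquad|v|=1,\quad\eta\in(0,1].$$
Assumption 3 holds with $L=0$, $g=\tau$ and $\mathcal I\le C\sqrt d$. We have $\widehat R^{\rm std}(f_0)=\tau\rho$, whereas shifting the origin to $rv$ gives $f_{v,\eta}$ a risk of at least $r-\eta$.

Fix $\eta$ and draw $v$ uniformly. Run the algorithm on $f_0$ and on $f_{v,\eta}$ with the same internal randomness. The two runs coincide unless a query of the first run lies in the closed set $\{x:\langle v,x\rangle\ge\tau|x|+\eta\}$. These queries are independent of $v$. By Lemma A.2, the runs therefore differ with probability at most
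$$\frac{nm}2(1-\tau^2)^{(d-1)/2}=\frac14.$$
So with positive probability both runs succeed and return the same number. Then $r-\eta\le\tau\rho$. Let $\eta\to0$. ∎

## F Comparison with exact integrals

**Proof of Theorem 3.7, first claim.** Take $\rho=t/\sqrt n$, $\sigma$ as in (3), and $\varepsilon=1/\sqrt n$. For a large enough constant $t$ and large $n$, Theorem 3.1 gives the lower inequality with probability at least $7/8$.

Both losses are nondecreasing, so
$$\widehat R^{(2)}(f_k)\le\frac1n\sum_if_k\big(\xi_i+\sigma\max(Z_{i1},Z_{i2})\big).$$
Shifting $P$ by $s$ moves it by at most $|s|$ in total variation. The right-hand side thus has mean at most $\mathbb E_P[f_k]+2\sigma$, and its variance is at most $1/n$. Chebyshev's inequality gives the upper inequality. ∎

**Proof of the second claim.** We treat the standard model as the case $\sigma=\varepsilon=0$, in which the Gaussians below are Dirac masses and there is no penalty. Let $\bar f_k=\frac1n\sum_i\mathbb E_{K_{\xi_i}}[f_k]$. This is an average of i.i.d. variables in $[0,1]$, with mean $\mathbb E_{P_\sigma}[f_k]$. All estimates below are uniform in the parameters.

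*Step 1: Large noise.* Suppose $\sigma\ge n^{-1/6}$. The choice $\pi_i=K_{\xi_i}$ is feasible, so $\widehat R(f_2)\ge\bar f_2$. The mean of $\bar f_2$ exceeds $\mathbb E_P[f_2]$ by
$$\Phi(1)-\Phi\big(1/\sqrt{1+\sigma^2}\big)\ge cn^{-1/3},$$
and its standard deviation is at most $n^{-1/2}$. The claim follows. From now on, $\sigma<n^{-1/6}$.

*Step 2: What validity on $f_1$ requires.* Since $f_1$ is $1$-Lipschitz,
$$\widehat R(f_1)\le\frac1n\sum_if_1(\xi_i)+\rho,\qquad\text{and, if }\varepsilon>0,\qquad\widehat R(f_1)\le\bar f_1+\frac{\sigma^2}{2\varepsilon}.$$
For the second bound, drop the budget constraint and use the Gibbs variational formula with Gaussian concentration.

Both averages have mean $1/2$, and their summands are bounded with variance bounded below. By the Berry–Esseen theorem, there is $c_1>0$ such that each average is below $\frac12-c_1n^{-1/2}$ with probability greater than $1/4$. The hypothesis on $f_1$ therefore forces
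$$\rho\ge c_1n^{-1/2},\qquad\text{and, if }\varepsilon>0,\qquad\frac{\varepsilon}{\sigma^2}\le\frac{\sqrt n}{2c_1}. \tag{15}$$

*Step 3: A feasible perturbation.* Let $\ell=c_2n^{-1/3}$ for a small constant $c_2\le1$, and let $w=\max(\ell,\sigma)\le n^{-1/6}$. Define
$$I=\{i:1-w\le\xi_i<1\},\qquad I'=\{i:\xi_i\ge1\}.$$
With probability tending to one, $w/5\le|I|/n\le w/2$ and $|I'|/n\ge1/7$. By (15) and $\sigma\le\rho$, for $c_2$ small and $n$ large,
$$w\ell^2\le\max(\ell^3,\ell\sigma^2)\le\rho^2/14.$$
Put $\beta=0$ if $\sigma^2\le\rho^2/2$, and $\beta=7w\ell^2/(2\sigma^2)\le1/2$ otherwise. Choose
$$\pi_i=\begin{cases}\mathcal N(\xi_i+\ell,\ \sigma^2)&i\in I,\\ \mathcal N\big(\xi_i,\ (1-\beta)\sigma^2\big)&i\in I',\\ K_{\xi_i}&\text{otherwise.}\end{cases}$$
The transport cost is at most $\sigma^2+w\ell^2/2-\beta\sigma^2/7$, which is at most $\rho^2$ in both cases. If $\varepsilon>0$, the average divergence is at most $w\ell^2/(4\sigma^2)+\beta/2\le2w\ell^2/\sigma^2$. By (15), the penalty is then at most
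$$\frac{\sqrt n\,w\ell^2}{c_1}\le\frac{c_2}{c_1}\,\ell.$$

*Step 4: Its value.* For $i\in I'$, reducing the variance does not decrease the mass of $[1,\infty)$.

For $i\in I$, the shift increases that mass by the standard normal measure of the interval $[(\xi_i-1)/\sigma,\ (\xi_i-1+\ell)/\sigma]$. This interval meets $[-1,1]$ in length at least $\ell/w$, so the increase is at least $\varphi(1)\ell/w$. When $\sigma=0$, the increase equals $1$ and the same bound holds.

The total gain over $\bar f_2$ is thus at least $\varphi(1)\ell/5\ge\ell/21$. Taking $c_2\le c_1/42$ gives
$$\widehat R(f_2)\ge\bar f_2+\frac{c_2}{42}\,n^{-1/3}.$$
The average $\bar f_2$ has mean at least $\mathbb E_P[f_2]$ and standard deviation at most $n^{-1/2}$, which completes the proof. ∎
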